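# The Cost of Hidden States in Solving Asset Pricing Models Nonparametrically

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Hong and Li estimate the price-dividend function at the nonparametric regression rate when the Markov state is observed, and they suggest that their method carries over to hidden states. We determine how much of that rate can be kept. The discount factor is a known function of a bounded $d$-dimensional observable, and the Euler equation is well posed. The target is the expected price-dividend ratio given the observable, assumed to have Hölder smoothness $s$. Let $r=2s/(2s+d)$. Let $1>\sigma_1\ge\sigma_2\ge\cdots$ bound the singular values of the centered transition operator, and let $\kappa$ bound the growth rate of the second moment of the compounded discount factor. We assume that $\sigma_1>0$ and that an i.i.d. economy inside the class attains $\kappa$. If $\kappa>1$ and $0<\sigma_j\to0$, the minimax integrated squared error is
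$$
\big(\kappa^{(1+o(1))k_T}/T\big)^{r},\qquad k_T=\min\{k:\sigma_1\cdots\sigma_k\le T^{-r/2}\}.
$$
A two-stage penalized estimator attains this bound without filtering the state. For $\kappa>1$, the regression exponent survives if and only if $\sigma_j\to0$, and the regression rate survives if and only if the rank is bounded. For $\kappa<1$ the rate always survives. We also solve the corresponding problem for the average price-dividend ratio, which is governed by a different horizon.

**Keywords:** Euler equation, hidden Markov process, minimax lower bound, integral equation of the second kind, Krylov subspace, price-dividend ratio.

**JEL classification:** C14, C32, G12.

## 1. Introduction

Many asset pricing models explain prices through variables that the econometrician does not see, such as the expected growth factor of Bansal and Yaron (2004). The model-implied price-dividend (P/D) ratio then depends on the dynamics of those variables, which are especially hard to specify. This makes solution methods that learn the dynamics from data attractive.

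Cui, Hong and Li (henceforth CHL) provide such a method for an observed Markov state. They treat the Euler equation as an integral equation of the second kind with a compact operator and estimate its solution by two-stage penalized splines. Their rate for the integrated squared error is the regression rate $T^{-r}$ of Stone (1982), so the room for improvement lies in the assumptions. In their Section 3.3 they argue informally that a hidden state does not affect the asymptotics, on the ground that a filter recovers it at a parametric rate. When the dynamics are unspecified, such a filter need not exist. We ask what is possible without one.

The answer depends on two features of the economy. The first is the growth rate $\kappa$ of the second moment of the compounded discount factor. The second is a bound $(\sigma_j)$ on the singular values of the centered transition operator, which quantifies CHL's compactness assumption. We work with a bounded observable, a well-posed Euler equation, a smooth target and a class of economies containing an i.i.d. benchmark (Assumptions 3.1–3.5). For the expected P/D ratio given the observable, the results are as follows.

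| Case | Minimax integrated squared error |
|---|---|
| $\kappa<1$ | of order $T^{-r}$ |
| $\kappa>1$, and $\sigma_j=0$ for some $j$ | of order $T^{-r}$ |
| $\kappa>1$, and $0<\sigma_j\to0$ | $T^{-r}\kappa^{(1+o(1))rk_T}$ |
| $\kappa>1$, and $\sigma_j\not\to0$ | at least $T^{-r+\eta}$ for some $\eta>0$ |

The third row is the main result. The horizon $k_T$ is the first $k$ at which $\sigma_1\cdots\sigma_k$ falls below the regression accuracy $T^{-r/2}$. It diverges, but more slowly than $\log T$. Hiding the state thus divides the sample size by $\kappa^{(1+o(1))k_T}$. The upper and lower bounds agree on the leading constant in this exponent for every positive sequence decreasing to zero.

The lower bound comes from economies in which a hidden counter carries information across $k$ periods. Any $k$ consecutive observations are independent, yet the price varies with the current observation. The dependence is concentrated on paths with large discount factors, which matter much more for prices than for the likelihood.

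The upper bound rests on the fact that a weighted sum of the first $k$ dividend strip prices approximates the P/D ratio with an error governed by the product of the leading singular values. We estimate the weights in a penalized first stage. In the second stage we regress the weighted sum of realized discount factors on splines. The hidden state may have any dimension, and its law need not be identified.

Section 2 discusses related work. Section 3 gives the model, the estimator and the theorems. Section 4 constructs the least favorable economies and works out explicit rates. Section 5 concludes. All proofs are in the Appendix.

## 2. Literature Review

Nonparametric work on pricing operators generally treats the state as observed. This is the setting of CHL's theorems and of the eigenfunction estimators of Christensen (2017). Chen and Qi (2022) show that value functions with a constant discount factor can be estimated at the regression rate. Borovička and Stachurski (2021) characterize the existence of prices by a spectral condition. Pagès, Possamaï and Rodriguez Polo (2026) study the P/D ratio under hidden Markov fundamentals with specified dynamics.

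The closest statistical results that we know concern off-policy evaluation, where products of importance weights play the role of compounded discount factors. Kallus and Uehara (2022) show through efficiency bounds how the growth of such products makes the Markov property valuable. Hu and Wager (2023) allow a hidden state and assume only mixing and overlap. They prove that the minimax rate for a long-run average reward is polynomially slower than the parametric rate and is attained by truncating the products. Mehrabi and Wager (2024) obtain related rates under weak overlap. The last row of our table is a loss of this kind. We show that in the pricing problem uniform compactness is exactly what removes the polynomial loss, and we determine the loss that remains.

Uehara et al. (2023) handle hidden states through functions of future observations, estimated with past observations as instruments; see also Zhang and Jiang (2024). Our first stage uses this idea. Their identification result assumes that an exact future-dependent value function exists and that an invertibility condition holds. We assume neither. The split-sample form of our criterion is in the spirit of Angrist and Krueger (1995). With unit weights, our second-stage response is a truncated version of the ex post rational price of Shiller (1981). Martin (2012) emphasizes that rare paths drive the value of long-dated claims.

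The superlinear convergence of Krylov methods for equations of the second kind is classical (Nevanlinna, 1993), and Moret (1997) bounds the residual by products of singular values. Our Lemma A.2 is a variant that also controls the coefficients. Petrik (2007) and Xia and Wainwright (2022) use Krylov methods for policy evaluation with an observed state. Our contribution is to show that suitable coefficients can be learned when the state is hidden, and that the same products of singular values limit every estimator.

## 3. Methodology

### 3.1. Identification

An *economy* is a stationary Markov chain $(S_t)$ on a standard Borel space, with marginal law $\pi$, together with an observable $X_t=X(S_t)\in[0,1]^d$. The data are $X_1,\dots,X_T$. The growth-adjusted stochastic discount factor is $m(X_{t+1})$, where $m$ is known, positive, continuous and nonconstant. Write $\bar m=\max m$ and
$$
M_{t,j}=m(X_{t+1})\cdots m(X_{t+j}),\qquad M_{t,0}=1 .
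$$

On $L^2(\pi)$, with norm $\|\cdot\|$, let $P$ be the transition operator, let $\Pi u=\int u\,d\pi$, and let $Au=P(mu)$. The P/D ratio $F(S_t)$ solves the Euler equation
$$
F=A(1+F). \tag{1}
$$

Fix constants $s>0$, $\kappa>0$ and $B>1$, and a sequence $1>\sigma_1\ge\sigma_2\ge\cdots\ge0$ with $\sigma_1>0$.

**Assumption 3.1.** *The spectral radius of $A$ is less than one, and $\|(I-A)^{-1}\|\le B$.*

Equation (1) then has the unique solution $F=\sum_{j\ge1}A^j1$. The term $A^j1(S_0)=E[M_{0,j}\mid S_0]$ is the price of the $j$-period dividend strip. Our targets are
$$
f(x)=E[F(S_0)\mid X_0=x],\qquad \theta=E[F(S_0)] .
$$
Both are determined by the law of $(X_t)$, since $f(X_0)=\sum_jE[M_{0,j}\mid X_0]$. When $S_t=X_t$, the function $f$ is the one estimated by CHL.

The $j$th singular value $\mathrm{sv}_j$ of a bounded operator is its distance, in operator norm, from the operators of rank less than $j$.

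**Assumption 3.2.** *$\mathrm{sv}_j(P-\Pi)\le\sigma_j$ for all $j\ge1$.*

**Assumption 3.3.** *$E[M_{0,j}^2\mid S_0]\le B\kappa^j$ almost surely, for all $j\ge1$.*

**Assumption 3.4.** *$X_0$ has a density with values in $[1/B,B]$, and $f$ has Hölder norm of order $s$ at most $B$.*

**Remark:** The Hölder norm is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. Assumption 3.2 gives geometric mixing because $\sigma_1<1$. It makes $A$ compact if $\sigma_j\to0$.

Let $\mathcal E$ be the class of economies satisfying Assumptions 3.1–3.4. The minimax risks are
$$
R_T(f)=\inf_{\hat f}\sup_{\mathcal E}E\int_{[0,1]^d}(\hat f-f)^2dx,\qquad R_T(\theta)=\inf_{\hat\theta}\sup_{\mathcal E}E(\hat\theta-\theta)^2 .
$$

### 3.2. Estimation

Divide $[0,1]^d$ into $J^d$ equal cubes. We use discontinuous splines, that is, functions equal to a polynomial of degree less than $s$ on each cube. Let $\phi=(\phi_1,\dots,\phi_K)'$ be a basis that is orthonormal in $L^2(dx)$, with each element supported on one cube. Then $K\asymp J^d$ and $\sup_x|\phi(x)|^2\le CK$.

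For a horizon $n$ and weights $c\in\mathbb R^n$, define a realized price and its Euler residual by
$$
Y_t(c)=\sum_{j=1}^nc_jM_{t,j},\qquad \varepsilon_t(c)=m(X_{t+1})\{1+Y_{t+1}(c)\}-Y_t(c).
$$
Put $N=\lfloor T/6\rfloor$ and suppose $4n\le N$. We use three separated blocks of dates, $I_b=\{2(b-1)N+1,\dots,(2b-1)N\}$ for $b=1,2,3$.

The first stage estimates the weights. Define the sample moments and the penalty
$$
\hat U_i^{(b)}(c)=\frac1N\sum_{t\in I_b}\phi(X_t)M_{t,i-1}\,\varepsilon_{t+i-1}(c),\qquad \Omega(c)=\sum_{j=1}^nj^3\kappa^jc_j^2 .
$$
With $\lambda=4^{-n}K/T$, let $\hat c$ be a measurable solution of
$$
\min_{|c|\le2^n}\ \sum_{i=1}^n\hat U_i^{(1)}(c)'\,\hat U_i^{(2)}(c)+\lambda\,\Omega(c). \tag{2}
$$
This is a quadratic problem on a Euclidean ball in $n$ variables.

The second stage is a spline regression. Let $\hat G$ be obtained from $N^{-1}\sum_{t\in I_3}\phi(X_t)\phi(X_t)'$ by raising all eigenvalues below $1/B$ to $1/B$. Set
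$$
\hat f_c(x)=\phi(x)'\hat G^{-1}\frac1N\sum_{t\in I_3}\phi(X_t)Y_t(c),\qquad \hat f=\hat f_{\hat c}. \tag{3}
$$

**Remark:** The use of two blocks in (2) matters. Up to factors $T^{o(1)}$, it reduces the noise in the criterion from $K/T$ to $\sqrt K/T$. The weights can therefore be learned more accurately than the function.

### 3.3. Asymptotics

For the lower bounds, the constants must leave room for an i.i.d. economy whose second moment is $\kappa$.

**Assumption 3.5.** *There is a density $g$ on $[0,1]^d$ with values in $[1/B,B]$ such that*
$$
\mu:=\int mg<1,\qquad \int m^2g=\kappa,\qquad B_0:=1+\frac{\sqrt\kappa}{1-\mu}<B .
$$

Write $r=2s/(2s+d)$ and $\Sigma_k=\sigma_1\cdots\sigma_k$, and define
$$
k_T=\min\{k:\Sigma_k\le T^{-r/2}\},\qquad l_T=\min\{k:\Sigma_k\le T^{-1/4}\}.
$$
If $0<\sigma_j\to0$, then $\Sigma_k^{1/k}$ decreases to zero. Both horizons then diverge and are $o(\log T)$.

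**Theorem 3.1 (Lower Bound).** *Suppose Assumption 3.5 holds, $\kappa>1$ and $0<\sigma_j\to0$. Then*
$$
R_T(f)\ge\big(\kappa^{(1-o(1))k_T}/T\big)^{r}.
$$

**Theorem 3.2 (Attainability).** *Suppose $\kappa>1$ and $0<\sigma_j\to0$. Take $J=\lceil(T/\kappa^{k_T})^{1/(2s+d)}\rceil$ and any $n$ with $2k_T<n=o(\log T)$. Then the estimator (3) satisfies*
$$
\sup_{\mathcal E}E\int(\hat f-f)^2dx\le\big(\kappa^{(1+o(1))k_T}/T\big)^{r}.
$$

**Remark:** The bound does not depend on $n$ within the stated range, because the penalty selects the effective horizon. Plain truncation behaves differently. At the i.i.d. benchmark its bias is of order $\mu^n$, which forces $n$ to be of order $\log T$, and $\kappa^n$ is then a power of $T$.

The next result states exactly when the regression rate survives.

**Theorem 3.3 (Necessary and Sufficient Conditions).** *Suppose Assumption 3.5 holds.*

*(a) If $\kappa<1$, then $R_T(f)\asymp T^{-r}$.*

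*(b) If $\kappa>1$, then $R_T(f)\asymp T^{-r}$ if and only if $\sigma_j=0$ for some $j$.*

*(c) If $\kappa>1$, then $R_T(f)=T^{-r+o(1)}$ if and only if $\sigma_j\to0$.*

One might expect the answer for the average P/D ratio to follow by setting $r=1$ in $k_T$. In general it does not.

**Theorem 3.4 (Average P/D Ratio).** *Suppose Assumption 3.5 holds, $\kappa>1$ and $0<\sigma_j\to0$. Then*
$$
R_T(\theta)=\kappa^{(2+o(1))l_T}/T .
$$

**Remark:** As in Padé approximation, two systems of rank $k$ can agree for about $2k$ periods. This ambiguity determines the risk for $\theta$. It does not affect the leading term for $f$, where the first stage resolves it more accurately than the function can be estimated.

## 4. Examples

### 4.1. Least Favorable Economies

Let Assumption 3.5 hold, and write $\langle u\rangle=\int ug$ for functions on $[0,1]^d$. Put
$$
h=\frac m{\bar m},\quad \beta=\frac{m-\mu}{\bar m},\quad \zeta=\langle mh\rangle=\frac\kappa{\bar m},\quad
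\epsilon=\min\Big\{\frac{B_0^{-1}-B^{-1}}{5\bar m},\ \frac{(1-B^{-1})\kappa}{26\bar m^2}\Big\}.
$$
Then $\langle\beta\rangle=0$, $\langle m\beta\rangle>0$ and $\langle h^2\rangle=\zeta^2/\kappa$. Also $\epsilon\le\langle h^2\rangle/26\le1/26$ and $\epsilon\zeta\le1/5$.

The economies are indexed by an integer $k\ge1$ with $\sigma_k>0$, a number $\tau\in[0,1]$, and a function $\alpha$ satisfying
$$
|\alpha|\le1,\qquad\langle\alpha\rangle=\langle m^2\alpha\rangle=0. \tag{4}
$$

The state $\xi$ consists of $x\in[0,1]^d$ and a hidden label in $\{1,\dots,k,\mathsf a,\mathsf b\}$. Under $\pi$ these are independent, and $x$ has density $g$. Each numbered label has probability $\nu=1/(2k)$, while $\mathsf a$ and $\mathsf b$ each have probability $1/4$. Writing $1_z$ for the indicator of label $z$, let
$$
\bar u_j=\nu^{-1/2}1_j-4\nu^{1/2}1_{\mathsf a},\qquad \bar v_j=\nu^{-1/2}1_j-4\nu^{1/2}1_{\mathsf b}.
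$$
Then define
$$
u_1=\tau h\bar u_k+\nu^{1/2}\alpha1_{\mathsf a},\qquad u_j=h\bar u_{j-1}\quad(1<j\le k),
$$
$$
v_k=\bar v_k+\nu^{1/2}\beta1_{\mathsf b},\qquad v_j=\bar v_j\quad(1\le j<k).
$$
With $\epsilon_j=\epsilon\sigma_j$, the transition density with respect to $\pi$ is
$$
1+\sum_{j=1}^k\epsilon_j\,u_j(\xi)\,v_j(\xi'). \tag{5}
$$

Let $\mathbb P_{\alpha,\tau}$ be the resulting law of $(X_1,\dots,X_T)$, and set
$$
w=\epsilon^k\Sigma_k,\qquad\chi=\frac{w}{32k},\qquad D_\tau=\frac{\chi\,\zeta^{k-1}\langle m\beta\rangle}{1-\tau w\zeta^k}.
$$

**Proposition 4.1.** *(a) The kernel (5) defines an economy satisfying Assumptions 3.1–3.3, in which $X_0$ has density $g$.*

*(b) In this economy,*
$$
f=\theta+(1+\theta)D_\tau\alpha,\qquad 1+\theta=\big(1-\mu-D_\tau\langle m\alpha\rangle\big)^{-1}.
$$

*(c) Under $\mathbb P_{0,0}$ the observations are i.i.d., and under $\mathbb P_{\alpha,0}$ any $k$ consecutive observations are independent. For a constant $C$ not depending on $k,\alpha,\tau$ or $T$, the Kullback–Leibler divergences satisfy*
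$$
\mathrm{KL}(\mathbb P_{\alpha,0},\mathbb P_{0,0})\le C\frac T{\kappa^{k}}D_0^2\langle\alpha^2\rangle,\qquad
\mathrm{KL}(\mathbb P_{\alpha,\tau},\mathbb P_{\alpha,0})\le C\frac T{\kappa^{2k}}(\tau w\zeta^kD_0)^2 .
$$

**Remark:** When $\tau=0$ the signal passes through the counter once, and the data are no more informative than about $T/\kappa^k$ regression observations. A positive $\tau$ lets the signal pass again without raising the rank above $k$. This produces the horizon $2l_T$ in Theorem 3.4.

### 4.2. Explicit Rates

For the benchmark, $\kappa>1$ means that the squared coefficient of variation of $m$ exceeds $\mu^{-2}-1$. At a P/D ratio of 25, the threshold for the coefficient of variation is about $0.29$. As a concrete case, take $d=1$, $g$ uniform and the power utility form $m(x)=2.2e^{-2x}$. Then $\mu\approx0.951$ and $\kappa\approx1.188$, and Assumption 3.5 holds with $B=24$.

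**Polynomial decay.** Suppose $\sigma_j\asymp j^{-a}$ with $a>0$. A square-integrable transition density yields a bound of this form with $a=1/2$, in any dimension. Since $\log(1/\Sigma_k)\sim ak\log k$, Theorems 3.1 and 3.2 give
$$
R_T(f)=T^{-r}\exp\Big\{\Big(\frac{r^2\log\kappa}{2a}+o(1)\Big)\frac{\log T}{\log\log T}\Big\}.
$$

**Geometric decay.** Suppose $\sigma_j=\Gamma^j$. These are the singular values of a Gaussian AR(1) factor with autocorrelation $\Gamma\in(0,1)$, although the class $\mathcal E$ is much larger than that model. Then
$$
R_T(f)=T^{-r}\exp\Big\{(r^{3/2}\log\kappa+o(1))\sqrt{\frac{\log T}{\log(1/\Gamma)}}\Big\},
$$
$$
R_T(\theta)=T^{-1}\exp\Big\{(\sqrt2\log\kappa+o(1))\sqrt{\frac{\log T}{\log(1/\Gamma)}}\Big\}.
$$
The loss still exceeds every power of $\log T$. The factor $\sqrt2$ shows that the average is not the limiting case $r=1$ of the function problem.

## 5. Conclusion

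Within the class studied here, the regression rate obtained by CHL extends to hidden states when $\kappa<1$. When $\kappa>1$ it extends only under a bound on the rank. Uniform compactness preserves the exponent, and the singular values determine the remaining loss to first order on the logarithmic scale.

Some questions remain open. We do not treat the boundary $\kappa=1$, and without compactness we prove a polynomial loss but do not find its exponent. The tuning of our estimator uses the constants that define the class, so a data-driven choice would be useful in practice.

## References

Angrist, J. D., Krueger, A. B., 1995. Split-sample instrumental variables estimates of the return to schooling. Journal of Business & Economic Statistics 13, 225–235.

Bansal, R., Yaron, A., 2004. Risks for the long run: A potential resolution of asset pricing puzzles. Journal of Finance 59, 1481–1509.

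Borovička, J., Stachurski, J., 2021. Stability of equilibrium asset pricing models: A necessary and sufficient condition. Journal of Economic Theory 193, 105227.

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. International Conference on Machine Learning.

Christensen, T. M., 2017. Nonparametric stochastic discount factor decomposition. Econometrica 85, 1501–1536.

Cui, L., Hong, Y., Li, Y. Solving asset pricing models via nonparametric two-stage penalized B-spline regression. Working paper.

Hu, Y., Wager, S., 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics 51, 1561–1585.

Kallus, N., Uehara, M., 2022. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. Operations Research 70, 3282–3302.

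Martin, I., 2012. On the valuation of long-dated assets. Journal of Political Economy 120, 346–358.

Mehrabi, M., Wager, S., 2024. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Moret, I., 1997. A note on the superlinear convergence of GMRES. SIAM Journal on Numerical Analysis 34, 513–516.

Nevanlinna, O., 1993. Convergence of Iterations for Linear Equations. Birkhäuser.

Pagès, H., Possamaï, D., Rodriguez Polo, M., 2026. Equilibrium prices under hidden Markov fundamentals. arXiv:2609.21684.

Petrik, M., 2007. An analysis of Laplacian methods for value function approximation in MDPs. International Joint Conference on Artificial Intelligence.

Shiller, R. J., 1981. Do stock prices move too much to be justified by subsequent changes in dividends? American Economic Review 71, 421–436.

Stone, C. J., 1982. Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040–1053.

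Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer.

Uehara, M., Kiyohara, H., Bennett, A., Chernozhukov, V., Jiang, N., Kallus, N., Shi, C., Sun, W., 2023. Future-dependent value-based off-policy evaluation in POMDPs. Advances in Neural Information Processing Systems 36.

Weyl, H., 1949. Inequalities between the two kinds of eigenvalues of a linear transformation. Proceedings of the National Academy of Sciences 35, 408–411.

Xia, E., Wainwright, M. J., 2022. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377.

Zhang, Y., Jiang, N., 2024. On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

## Appendix: Mathematical Proofs

Throughout, $T$ is large, and $C$ denotes a constant depending only on $m,d,s,B,\kappa,(\sigma_j)$ and $g$. All $o(\cdot)$ terms are uniform over $\mathcal E$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|p|_1$ for the sum of the absolute coefficients of a polynomial $p$. We repeatedly use that $C^n=T^{o(1)}$ when $n=o(\log T)$.

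For $c\in\mathbb R^n$, set $c_0=1$ and $c_{n+1}=0$, and define
$$
p_c(z)=\sum_{j=0}^np_jz^j,\qquad p_j=c_j-c_{j+1}.
$$
This is a bijection onto the real polynomials of degree at most $n$ with $p(1)=1$. Its inverse is $c_j=\sum_{i\ge j}p_i$. Since $A^iF=F-\sum_{j=1}^iA^j1$, we have
$$
F-\sum_{j=1}^nc_jA^j1=p_c(A)F. \tag{6}
$$
Direct expansion also gives $\varepsilon_t(c)=\sum_{j=0}^np_jM_{t,j+1}$.

Define $\Phi u=E[\phi(X_0)u(S_0)]$. This maps $L^2(\pi)$ to $\mathbb R^K$ with norm at most $\sqrt B$. For $1\le j\le2n$, define the mean-zero errors
$$
e_j^{(b)}=\frac1N\sum_{t\in I_b}\phi(X_t)M_{t,j}-\Phi A^j1 .
$$

**Lemma A.1.** *The following hold for every economy in $\mathcal E$.*

*(a) If $V$ is a function of $(S_i)_{i\le t}$ and $\tilde V$ is a function of $(S_i)_{i\ge t+l}$, then $|\mathrm{Cov}(V,\tilde V)|\le\sigma_1^l\,\mathrm{sd}(V)\,\mathrm{sd}(\tilde V)$.*

*(b) If $V_t$ is a fixed function of $(S_t,\dots,S_{t+j})$, its average over a block has variance at most $C(j+1)EV_0^2/T$. In particular, $E[e_j^{(b)}e_j^{(b)\prime}]\preceq Cj\kappa^jT^{-1}I$.*

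*(c) If $n=o(\log T)$ and $K\le T$, then $E|e_i^{(1)\prime}e_j^{(2)}|\le T^{-1+o(1)}\sqrt K$ for $i,j\le2n$.*

**Proof of Lemma A.1.** For (a), center both variables. By the Markov property, the covariance is the inner product of $E[V\mid S_t]$ and $(P-\Pi)^lE[\tilde V\mid S_{t+l}]$, viewed as elements of $L^2(\pi)$. Now use $\|P-\Pi\|\le\sigma_1$.

For (b), bound the autocovariances at lags up to $j$ by $EV_0^2$ and the others by (a). For a unit vector $a$, the variable $V_t=a'\phi(X_t)M_{t,j}$ has $EV_0^2\le B^2\kappa^j$.

For (c), expand the square of the inner product into $K^2$ terms and apply (a) to each. All coordinates are bounded by a power of $T$, and the data used by the two blocks are at least $N/2$ dates apart. Hence
$$
E(e_i^{(1)\prime}e_j^{(2)})^2\le\mathrm{tr}\big(E[e_i^{(1)}e_i^{(1)\prime}]\,E[e_j^{(2)}e_j^{(2)\prime}]\big)+T^C\sigma_1^{N/2}\le KT^{-2+o(1)}.\qquad\square
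$$

**Lemma A.2.** *Let $t_j\ge0$ be a nonincreasing sequence tending to zero. There is a nondecreasing sequence $\Lambda_k=e^{o(k)}$, depending only on $(t_j)$ and $B$, with the following property. Let $A$ be an operator on a real Hilbert space with $\mathrm{sv}_j(A)\le t_j$ and $\|(I-A)^{-1}\|\le B$. For every vector $F\ne0$ and every $k\ge1$, there is a real polynomial $p$ of degree at most $k$ such that*
$$
p(1)=1,\qquad|p|_1\le\Lambda_k,\qquad\|p(A)F\|\le(2B)^kt_1\cdots t_k\|F\|.
$$

**Proof of Lemma A.2.** Let $\mathcal K=\mathrm{span}(F,\dots,A^{k-1}F)$. Let $H$ be the orthogonal compression of $A$ to $\mathcal K$, and let $q$ be the monic characteristic polynomial of $H$.

If $\dim\mathcal K<k$, then $\mathcal K$ is invariant and $q(A)F=0$. Otherwise, note that $A^jF=H^jF$ for $j<k$ and that the projection of $A^kF$ on $\mathcal K$ is $H^kF$. The Cayley–Hamilton theorem then gives $q(A)F\perp\mathcal K$. Writing vol for the volume of a parallelepiped,
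$$
\|q(A)F\|=\frac{\mathrm{vol}(F,\dots,A^kF)}{\mathrm{vol}(F,\dots,A^{k-1}F)}\le\|F\|\frac{\mathrm{vol}(AF,\dots,A^kF)}{\mathrm{vol}(F,\dots,A^{k-1}F)}\le t_1\cdots t_k\|F\|.
$$
The last step holds because the ratio is the product of the singular values of $A$ restricted to $\mathcal K$.

Order the zeros $z_j$ of $q$ by decreasing modulus. Weyl's (1949) inequality states that $\prod_{i\le j}|z_i|\le\prod_{i\le j}\mathrm{sv}_i(H)$. Therefore $|z_j|\le\gamma_j:=(t_1\cdots t_j)^{1/j}$, and $\gamma_j\to0$. Define
$$
p(z)=\prod_{j:\,|1-z_j|\ge1/(2B)}\frac{z-z_j}{1-z_j}.
$$
The retained zeros are closed under conjugation, so $p$ is real.

For an omitted zero, a Neumann series in the complexified space gives $\|(A-z_j)^{-1}\|\le2B$. Thus every zero, retained or omitted, costs a factor of at most $2B$, and $\|p(A)F\|\le(2B)^k\|q(A)F\|$. Finally,
$$
|p|_1\le\Lambda_k:=\prod_{j=1}^k\frac{1+\gamma_j}{\max\{1-\gamma_j,\,1/(2B)\}}.
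$$
The factors are at least one and tend to one, so $\Lambda_k=e^{o(k)}$. $\square$

For an economy in $\mathcal E$ we have $\mathrm{sv}_{j+1}(P)\le\sigma_j$. So Lemma A.2 applies with $t_1=\bar m$ and $t_{j+1}=\bar m\sigma_j$ whenever $\sigma_j\to0$. Also $\|F\|\le B\bar m$. For $\kappa>1$ and $k\le n$, the resulting weights $c^*$ vanish beyond index $k$ and satisfy
$$
\|p_{c^*}(A)F\|\le C^k\Sigma_{k-1},\qquad\Omega(c^*)\le k^4\kappa^k\Lambda_k^2,\qquad|c^*|\le\sqrt n\,\Lambda_n. \tag{7}
$$
In particular, $|c^*|\le2^n$ for large $n$.

**Lemma A.3.** *Let $Z=\sum_{j\le n}|e_j^{(3)}|^2/(j^3\kappa^j)$. There is a random variable $Z_0\ge0$ such that $EZ+EZ_0\le CK/T$ and, simultaneously for all $c\in\mathbb R^n$,*
$$
\int(\hat f_c-f)^2dx\le C\big\{|\Phi p_c(A)F|^2+\Omega(c)Z+Z_0+J^{-2s}\big\}.
$$

**Proof of Lemma A.3.** Lemma A.1(b) gives $EZ\le C(K/T)\sum_jj^{-2}$.

Let $\phi'a$ be the piecewise Taylor approximation of $f$, so that $\sup|f-\phi'a|\le CJ^{-s}$. The subvector of $a$ belonging to any one cube has squared norm at most $C/K$. Put $G=E[\phi(X_0)\phi(X_0)']$. By (6) and $\Phi F=\Phi f$, the coefficient vector of $\hat f_c$ differs from $a$ by
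$$
\hat G^{-1}\Big[\sum_jc_je_j^{(3)}-\Phi p_c(A)F+\Phi(f-\phi'a)+(G-\hat G)a\Big].
$$
The operator norm of $\hat G^{-1}$ is at most $B$. By Cauchy–Schwarz, the first term in brackets has squared norm at most $\Omega(c)Z$.

Set $Z_0=|(G-\hat G)a|^2$. Both matrices are block diagonal, so $Z_0\le(C/K)|\hat G-G|^2$. The matrix $\hat G$ is the Frobenius projection of the sample Gram matrix on the convex set of symmetric matrices $\succeq I/B$, and this set contains $G$. Hence Lemma A.1(b) gives $E|\hat G-G|^2\le CE|\phi(X_0)|^4/T\le CK^2/T$. $\square$

**Lemma A.4.** *Let $n=o(\log T)$ and $K\le T$. For any economy in $\mathcal E$ and any nonrandom $c^*$ with $|c^*|\le2^n$, put $\delta=\|p_{c^*}(A)F\|$. Then*
$$
E\int(\hat f-f)^2dx\le C\Big\{J^{-2s}+\frac KT\big(1+\Omega(c^*)\big)\Big\}+T^{o(1)}\Big(\delta^2+\frac{\sqrt K}T\Big).
$$

**Proof of Lemma A.4.** On the ball $|c|\le2^n$, both $|p_c|_1$ and $\|p_c(A)\|$ are at most $T^{o(1)}$. Define
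$$
U_i(c)=\Phi p_c(A)A^i1,\qquad Q(c)=\sum_{i=1}^n|U_i(c)|^2 .
$$

We first show that $Q$ controls the bias. Apply $\Phi p_c(A)$ to identity (6) written for $c^*$. This gives
$$
\Phi p_c(A)F=\sum_ic_i^*U_i(c)+\Phi p_c(A)p_{c^*}(A)F .
$$
Consequently, on the ball,
$$
|\Phi p_c(A)F|^2\le2\cdot4^nQ(c)+T^{o(1)}\delta^2. \tag{8}
$$
Moreover $Q(c^*)\le T^{o(1)}\delta^2$, because $A^i1=A^{i-1}(I-A)F$.

Next we compare $Q$ with $\hat Q(c)=\sum_i\hat U_i^{(1)}(c)'\hat U_i^{(2)}(c)$. We have $\hat U_i^{(b)}=U_i+d_i^{(b)}$, where $d_i^{(b)}=\sum_jp_je_{i+j}^{(b)}$. Let $H$ be the orthogonal projection on the span of $\Phi A1,\dots,\Phi A^{2n}1$. This space is nonrandom, has dimension at most $2n$, and contains every $U_i(c)$. Therefore
$$
|U_i'd_i^{(b)}|\le\tfrac14|U_i|^2+|Hd_i^{(b)}|^2 .
$$
It follows that $|\hat Q-Q|\le Q/2+\Delta$ on the ball, where
$$
\Delta=n\max_{|c|\le2^n}|p_c|_1^2\,\Big(\sum_{b\le2}\sum_{j\le2n}|He_j^{(b)}|^2+\sum_{i,j\le2n}|e_i^{(1)\prime}e_j^{(2)}|\Big).
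$$
By Lemma A.1(b) and (c), $E\Delta\le T^{-1+o(1)}\sqrt K$.

Since $\hat c$ minimizes (2),
$$
\tfrac12Q(\hat c)+\lambda\Omega(\hat c)\le\tfrac32Q(c^*)+\lambda\Omega(c^*)+2\Delta .
$$
Multiplying by $4^n$ and taking expectations gives
$$
\frac{4^n}2EQ(\hat c)+\frac KTE\Omega(\hat c)\le\frac KT\Omega(c^*)+T^{o(1)}\Big(\delta^2+\frac{\sqrt K}T\Big). \tag{9}
$$

Finally, $\Omega(\hat c)$ depends on the first two blocks and $Z$ on the third, and both are bounded by powers of $T$. Lemma A.1(a) gives
$$
E[\Omega(\hat c)Z]\le C(K/T)\,E\Omega(\hat c)+T^C\sigma_1^{N/2}.
$$
Substituting this bound, (8) and (9) into Lemma A.3 completes the proof. $\square$

**Proof of Proposition 4.1.** Under $\pi$, the functions $\bar u_j$ and $\bar v_j$ have mean zero, and $E[\bar v_i\bar u_j]=1\{i=j\}$. Every $u_j$ vanishes on label $\mathsf b$, and every $v_j$ vanishes on label $\mathsf a$. Averaging over the label with $x$ fixed therefore gives
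$$
\begin{aligned}
E[u_j\mid x]&=\tfrac{\sqrt\nu}4\alpha(x)1\{j=1\},\qquad E[v_j\mid x]=\tfrac{\sqrt\nu}4\beta(x)1\{j=k\},\\
E[v_iu_j\mid x]&=h(x)\big(1\{j=i+1\}+\tau1\{i=k,\,j=1\}\big).
\end{aligned}\tag{10}
$$
In particular, all $u_j$ and $v_j$ have mean zero.

*Part (a).* On a numbered label at most one $u_j$ is nonzero, and its value lies in $[0,\nu^{-1/2}]$. On label $\mathsf a$, every $|u_j|\le5\sqrt\nu$. The same holds for the $v_j$, with $\mathsf b$ in place of $\mathsf a$. The sum in (5) is therefore nonnegative if both labels are numbered, at least $-5\epsilon$ if exactly one is, and at least $-25k\nu\epsilon\ge-13\epsilon$ otherwise. So (5) is at least $1/2$. It integrates to one in each argument, and hence it is a transition density with invariant law $\pi$.

The same bounds show that, for $y\in\mathbb R^k$,
$$
\Big\|\sum_jy_ju_j\Big\|^2\le\Big(1+\frac{25k\nu}4\Big)|y|^2\le5|y|^2,
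$$
and likewise for the $v_j$. Thus $P-\Pi$ is $\mathrm{diag}(\epsilon_j)$ composed on each side with an operator of norm at most $\sqrt5$. Hence $\mathrm{sv}_j(P-\Pi)\le5\epsilon\sigma_j\le\sigma_j$, which is Assumption 3.2.

Let $A_0u=\Pi(mu)$, so that $\|A_0\|=\sqrt\kappa$ and $A_0^2=\mu A_0$. For complex $z$ with $|z|\ge1$, the resolvent $(z-A_0)^{-1}=z^{-1}\{I+A_0/(z-\mu)\}$ has norm at most $B_0$. Since $\|A-A_0\|\le5\epsilon\bar m\le B_0^{-1}-B^{-1}$, the operator $z-A$ has an inverse of norm at most $B$. This proves Assumption 3.1.

Let $A_2u=P(m^2u)$ and $Vu=(P-\Pi)(m^2u)$. The range of $V$ lies in the span of the $u_j$, so (4) and (10) give $\Pi(m^2Vu)=0$. By induction,
$$
E[M_{0,j}^2\mid S_0]=A_2^j1=\sum_{i=0}^j\kappa^{j-i}V^i1 .
$$
The sum in (5) has mean zero in $\xi'$ and is at least $-13\epsilon$, so its $L^1(\pi)$ norm in $\xi'$ is at most $26\epsilon$. On bounded functions, $V$ therefore has norm at most $26\epsilon\bar m^2\le(1-B^{-1})\kappa$. Summing the geometric series proves Assumption 3.3.

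*Part (b).* Equation (1) gives $F=\theta+\sum_j\epsilon_jy_ju_j$, where $\theta=\Pi(m(1+F))$ and $y_j=\Pi(v_jm(1+F))$. By (10),
$$
y_j=\zeta\epsilon_{j+1}y_{j+1}\quad(j<k),\qquad y_k=(1+\theta)\tfrac{\sqrt\nu}4\langle m\beta\rangle+\tau\zeta\epsilon_1y_1 .
$$
The first relation gives $\epsilon_1y_1=w\zeta^{k-1}y_k$, and the second then determines $y_k$. Since $\chi=\nu w/16$,
$$
f=\theta+\tfrac{\sqrt\nu}4\epsilon_1y_1\alpha=\theta+(1+\theta)D_\tau\alpha .
$$
The formula for $\theta$ follows from $\theta=\langle m(1+f)\rangle$.

*Part (c).* Let $L_t$ be the density of $(X_1,\dots,X_t)$ with respect to $g^{\otimes t}$, with $L_0=1$. It is the average, over independent labels, of a product of $t-1$ kernels (5).

Expand this product by marking each transition with $0$ for the constant term or with $j$ for the $j$th summand. The average factorizes over dates. By (10), a term vanishes unless each maximal run of nonzero marks consists of $i\ge1$ consecutive copies of $(1,\dots,k)$. Such a run ending at date $t$ contributes
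$$
W_t^{(i)}=\chi(\tau w)^{i-1}\,\alpha(X_{t-ik})\,h(X_{t-ik+1})\cdots h(X_{t-1})\,\beta(X_t).
$$
Distinct runs share no date. Sorting terms by the run, if any, that ends at $t$ gives
$$
L_t=L_{t-1}+\sum_{i:\,ik<t}W_t^{(i)}L_{t-ik-1}.
$$
Thus $L_k=1$, and $L_t=1$ for all $t$ if $\alpha=0$. With stationarity, this proves the independence claims.

The conditional densities $\rho_t=L_t/L_{t-1}$ satisfy
$$
\rho_t=1+\sum_{i:\,ik<t}\frac{W_t^{(i)}}{\rho_{t-ik}\cdots\rho_{t-1}}. \tag{11}
$$
We claim that $|\rho_t-1|\le4\chi$. If this holds before date $t$, any product of $k$ earlier factors is at least $1-4k\chi\ge1/2$. Then (11) gives $|\rho_t-1|\le\sum_i2^i\chi(\tau w)^{i-1}\le4\chi$, which proves the claim. By stationarity, any $2k$ or fewer consecutive observations have density at most $(1+4\chi)^{2k}\le2$ relative to independent draws from $g$.

We now use the chain rule for KL and bound each conditional divergence by the chi-square divergence. If $\tau=0$, then $|\rho_t-1|\le2|W_t^{(1)}|$, where terms with $ik\ge t$ are read as zero. Hence
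$$
\mathrm{KL}(\mathbb P_{\alpha,0},\mathbb P_{0,0})\le CT\chi^2\langle h^2\rangle^{k}\langle\alpha^2\rangle .
$$
Since $\langle h^2\rangle=\zeta^2/\kappa$ and $D_0\asymp\chi\zeta^k$, this is the first bound.

For the second bound, let $\rho_t^0$ correspond to $\tau=0$. Let $\Xi$ be the supremum of $|\rho_t-\rho_t^0|$ over dates and paths, which is finite. On $[1-4\chi,1+4\chi]^k$, the reciprocal of the product of the coordinates has partial derivatives bounded by $4$. Subtracting the two versions of (11) gives
$$
|\rho_t-\rho_t^0|\le4k\chi\,\Xi+4|W_t^{(2)}|+16\chi(\tau w)^2 .
$$
Because $4k\chi=w/8$, taking suprema shows that $\Xi\le C\chi\tau w$. Substituting this back gives
$$
|\rho_t-\rho_t^0|\le4|W_t^{(2)}|+C\chi\tau w^2 .
$$
Using $\rho_t^0\ge1/2$ and $w\le\langle h^2\rangle^k$, we conclude that
$$
\mathrm{KL}(\mathbb P_{\alpha,\tau},\mathbb P_{\alpha,0})\le CT(\chi\tau w)^2\langle h^2\rangle^{2k}\le CT\kappa^{-2k}(\tau w\zeta^kD_0)^2 .\qquad\square
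$$

**Lemma A.5.** *Suppose Assumption 3.5 holds. There is a constant $a_0\in(0,1)$ with the following property. For any $k\ge1$, put $T_k=T/\kappa^k$. If $T_k\ge8^{2s+d}$ and $a_0^k\Sigma_k\ge T_k^{-r/2}$, then $R_T(f)\ge C^{-1}T_k^{-r}$.*

**Proof of Lemma A.5.** Choose $a_0$ so that $D_0\ge a_0^k\Sigma_k$ for all $k\ge1$. Put $J=\lceil T_k^{1/(2s+d)}\rceil$. Then $J\ge8$ and $J^{-s}\le D_0$.

Fix a nonzero smooth bump with values in $[0,1]$ and compact support in $(0,1/4)\times(0,1)^{d-1}$. Place four disjoint translates of it, rescaled by $1/J$, in each of the $J^d$ cubes. In cube $l$, choose a combination $\psi_l$ of the four, with a unit coefficient vector, such that
$$
\langle\psi_l\rangle=\langle m\psi_l\rangle=\langle m^2\psi_l\rangle=0 .
$$
This is possible because there are only three linear constraints. We have $|\psi_l|\le1$, and $\int\psi_l^2$ is a fixed positive multiple of $J^{-d}$.

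For $\omega\in\{0,1\}^{J^d}$ and a small constant $a_1\in(0,1)$, take $\tau=0$ and
$$
\alpha_\omega=(1-\mu)\,a_1J^{-s}D_0^{-1}\sum_l\omega_l\psi_l .
$$
Condition (4) holds, and Proposition 4.1(b) gives
$$
f_\omega=\frac\mu{1-\mu}+a_1J^{-s}\sum_l\omega_l\psi_l .
$$
The second term has Hölder norm at most $Ca_1$, and $\mu/(1-\mu)<B-1$. So all these economies belong to $\mathcal E$ when $a_1$ is small. By Proposition 4.1(c),
$$
\mathrm{KL}(\mathbb P_{\alpha_\omega,0},\mathbb P_{0,0})\le Ca_1^2T_kJ^{-2s}\le Ca_1^2J^d .
$$

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides $M\ge2^{J^d/8}$ vectors $\omega$ which, together with $\omega=0$, are at pairwise Hamming distance at least $J^d/8$. The corresponding functions have pairwise squared $L^2$ distance at least $a_1^2J^{-2s}/C$. For small $a_1$, all the divergences above are at most $(\log M)/16$. Under these two conditions, Theorem 2.7 of Tsybakov (2009) bounds the minimax squared risk below by an absolute constant times the squared separation. Since $J^{-2s}\asymp T_k^{-r}$, the lemma follows. $\square$

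**Proof of Theorem 3.1.** Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)(k_T-1)\rfloor$. Since $\Sigma_j^{1/j}$ is nonincreasing,
$$
\Sigma_k\ge\Sigma_{k_T-1}^{1-\eta}>T^{-(1-\eta)r/2}.
$$
Both $a_0^k$ and $\kappa^k$ are $T^{o(1)}$, so Lemma A.5 applies for large $T$. It gives $R_T(f)\ge C^{-1}(\kappa^k/T)^r$. The theorem follows because $k_T\to\infty$ and $\eta$ is arbitrary. $\square$

**Proof of Theorem 3.2.** Fix $\eta\in(0,1)$ and take $k=1+\lceil(1+\eta)k_T\rceil\le n$. Then $\Sigma_{k-1}\le\Sigma_{k_T}^{1+\eta}\le T^{-(1+\eta)r/2}$. The weights in (7) therefore satisfy
$$
\delta^2\le T^{-(1+\eta)r+o(1)},\qquad\Omega(c^*)\le\kappa^{(1+\eta+o(1))k_T}.
$$
For the stated $J$, we have $J^{-2s}\asymp K\kappa^{k_T}/T\asymp(\kappa^{k_T}/T)^r$ and $\sqrt K/T=T^{-(1+r)/2+o(1)}$. Lemma A.4 bounds the risk by
$$
(\kappa^{k_T}/T)^r\kappa^{(\eta+o(1))k_T}+T^{-(1+\eta)r+o(1)}+T^{-(1+r)/2+o(1)}.
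$$
The last two terms are $o(T^{-r})$, since $\eta>0$ and $r<1$. The estimator does not depend on $\eta$, so we may let $\eta$ decrease to zero. $\square$

**Proof of Theorem 3.3.** Lemma A.5 with $k=1$ gives $R_T(f)\ge C^{-1}T^{-r}$ in all cases.

For (a), take $J=\lceil T^{1/(2s+d)}\rceil$, $n=\lceil\log T/\log(1/\kappa)\rceil$ and the nonrandom weights $c=(1,\dots,1)$. Then $\Omega(c)\le C$. By Assumption 3.3 and Jensen's inequality,
$$
\|p_c(A)F\|^2=\|(I-A)^{-1}A^{n+1}1\|^2\le B^3\kappa^{n+1}\le C/T .
$$
Lemma A.3 shows that $\hat f_c$ has risk $O(T^{-r})$.

For (b), suppose $\sigma_j=0$. With $k=j+1$, the weights in (7) have $\delta=0$ and $\Omega(c^*)\le C$. Apply Lemma A.4 with the same $J$ as in (a) and any $n\to\infty$ with $n=o(\log T)$. This gives risk $O(T^{-r})$. Conversely, if all $\sigma_j>0$, Lemma A.5 applies to every fixed $k$ once $T$ is large. Hence $\liminf T^rR_T(f)\ge C^{-1}\kappa^{rk}$ for every $k$, and $T^rR_T(f)\to\infty$.

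For (c), sufficiency follows from (b), Theorem 3.2 and $k_T=o(\log T)$. If instead $\sigma_j\ge\sigma_\infty>0$ for all $j$, take $k=\lceil\eta\log T\rceil$. For a sufficiently small fixed $\eta>0$ and large $T$, we have $T_k\to\infty$ and $(a_0\sigma_\infty)^k\ge T_k^{-r/2}$. Lemma A.5 then gives $R_T(f)\ge C^{-1}T^{-r+r\eta\log\kappa}$. $\square$

**Proof of Theorem 3.4.** Fix $\eta\in(0,1)$.

We begin with the lower bound. The function $m$ takes infinitely many values, so $1,m,m^2$ are linearly independent in $L^2(g)$. Polynomials are dense in that space. Hence there is a polynomial $\alpha$ satisfying (4) with $\langle m\alpha\rangle>0$.

Take $k=\lfloor(1-\eta)(l_T-1)\rfloor$ and define $\tau$ by
$$
\tau w\zeta^kD_0=\kappa^kT^{-1/2}.
$$
Since $w\zeta^kD_0=T^{o(1)}\Sigma_k^2\ge T^{-(1-\eta)/2+o(1)}$, we have $\tau\le1$ for large $T$. Also $D_0\le D_\tau\le C5^{-k}\to0$. By Proposition 4.1, the economies $(\alpha,0)$ and $(\alpha,\tau)$ therefore belong to $\mathcal E$ for large $T$, and their divergence is at most $C$. Their averages satisfy
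$$
\theta_\tau-\theta_0=(1+\theta_\tau)(1+\theta_0)(D_\tau-D_0)\langle m\alpha\rangle\ge\langle m\alpha\rangle\,\kappa^kT^{-1/2}.
$$
Any test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). It follows that $R_T(\theta)\ge C^{-1}\kappa^{2k}/T$.

For the upper bound, put $n=4l_T+2$ and $y=(EM_{0,j})_{j\le n}$. Let $\hat y$ be the corresponding vector of averages over $I_1$, and define $|y|_*^2=\sum_jy_j^2/(j^3\kappa^j)$. Lemma A.1(b) gives $E|\hat y-y|_*^2\le C/T$.

Enumerate a countable dense subset of the pairs $(y,\theta)$ generated by $\mathcal E$. Let $(\tilde y,\tilde\theta)$ be the first pair for which $|\tilde y-\hat y|_*$ is within $T^{-1/2}$ of its infimum, and use $\tilde\theta$ as the estimator. Then
$$
|\tilde y-y|_*\le2|\hat y-y|_*+T^{-1/2}.
$$

Let $\tilde A$ and $\tilde F$ belong to an economy generating this pair. The singular values of $A\oplus\tilde A$ are bounded by $t_1,t_1,t_2,t_2,\dots$, with $(t_j)$ as in the paragraph preceding (7). Apply Lemma A.2 to $A\oplus\tilde A$ and $F\oplus\tilde F$, with degree $k=2j+2\le n$, where $j=\lceil(1+\eta)l_T\rceil$. This yields one vector of weights $c$, serving both economies, such that
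$$
\|p_c(A)F\|+\|p_c(\tilde A)\tilde F\|\le C^k\Sigma_j^2\le T^{-(1+\eta)/2+o(1)},\qquad\Omega(c)\le\kappa^{(2+2\eta+o(1))l_T}.
$$
The weights depend on the selected economy, but these bounds do not. Integrating (6) in each economy and subtracting gives
$$
|\tilde\theta-\theta|\le\Omega(c)^{1/2}|\tilde y-y|_*+T^{-(1+\eta)/2+o(1)}.
$$
Hence $E(\tilde\theta-\theta)^2\le\kappa^{(2+2\eta+o(1))l_T}/T$. Letting $\eta$ decrease to zero in both bounds completes the proof. $\square$
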